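\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\poly}{poly}

\title{The Square-Root Law of Time Scaling in Stable Neural ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The depth of a Neural ODE is usually measured by its number of function evaluations (NFE).
A recent proposal deepens these models by stretching the integration interval to length $D$, while negative feedback keeps them contractive.
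We determine the exponent of $D$ in the smallest NFE that any method can achieve.
For every Lipschitz field with such feedback, however small its stability margin, $\tilde O(\sqrt D)$ evaluations suffice, up to a factor polynomial in the width, the input gain, the Lipschitz constant of the input and the inverse accuracy.
The algorithm is Gauss collocation, and its analysis needs no smoothness.
Conversely, for every $\delta>0$, randomized algorithms need $D^{1/2-\delta}$ evaluations in the worst case, already at polylogarithmic width and inverse-polylogarithmic accuracy.
Under the randomized Strong Exponential Time Hypothesis, the exponent $1/2$ cannot be lowered even for explicit one-layer ReLU fields of spectral norm below one, if the cost is polynomial in their size and the inverse accuracy.
As a by-product, approximating the $N$-th iterate of a nonexpansive map to inverse-polylogarithmic accuracy can take $N^{1-\delta}$ evaluations in polylogarithmic dimension.
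\end{abstract}

\section{Introduction}

Neural Ordinary and Controlled Differential Equations (ODEs and CDEs) replace a stack of layers by the flow of a learned vector field~\cite{chen,kidger}.
Their depth is commonly identified with the number of function evaluations (NFE) spent on that flow.
Kuleshov et al.~\cite{denots} raise the NFE by stretching the integration interval to a length $D$.
To control the longer trajectories, they add Negative Feedback (NF), under which their model equation is contractive.

These two ideas pull in opposite directions.
A longer interval is meant to add computation, while contraction makes trajectories settle.
The NFE reported by a solver cannot decide between them.
Any solver with bounded steps spends order $D$ evaluations, even on a linear equation that $v+1$ evaluations in dimension $v$ would determine completely.
The quantity that belongs to the model is the \emph{smallest} NFE with which its output can be computed.
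It could plausibly grow like $D$, like $\log D$, or not at all.

We show that in the worst case it grows like $\sqrt D$.
Time scaling therefore buys an amount of computation that is polynomial in $D$ and that no method can skip, even in narrow contractive models.
It buys quadratically less than a bounded-step solver spends.
Table~\ref{tab} lists the bounds. Our contributions are:
\begin{itemize}
\item An error bound for Gauss collocation on nonsmooth dissipative equations. With logarithmically many stages, the error decays almost like the inverse of the number of steps. The classical bound for implicit Euler decays like its square root.
\item An algorithm with $\tilde O(\sqrt D)$ evaluations for NF models with Lipschitz inputs, up to factors polynomial in the other parameters.
\item An unconditional lower bound $D^{1/2-\delta}$ at polylogarithmic width and inverse-polylogarithmic accuracy, and a lower bound $N^{1-\delta}$ for $N$-th iterates in the same regime.
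\item A conditional lower bound with exponent $1/2$ for one-layer ReLU fields whose weights are known.
\end{itemize}
Section~\ref{sec:method} fixes the model.
Section~\ref{sec:time} gives the upper bounds and Section~\ref{sec:nf} the lower bounds.
Earlier work is discussed in Appendix~\ref{ap:rel}, and the proofs are in Appendix~\ref{ap:theory}.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Setting & Access & Cost & Result\\
\midrule
Any NF field, Lipschitz input & evaluations & at most $\tilde O(\sqrt D)\poly(v,G,\lambda,1/\eps)$ & Th.~\ref{th:upper}\\
Polylogarithmic $v$ and $1/\eps$ & evaluations & at least $D^{1/2-\delta}$ & Th.~\ref{th:lower}\\
$\ReLU(Wh)$ with $\|W\|<1$ & weights & not $D^{1/2-\delta}\poly(\mathrm{size}/\eps)$, under SETH & Th.~\ref{th:seth}\\
$N$-th iterate, polylogarithmic $v$ and $1/\eps$ & evaluations & at least $N^{1-\delta}$ & Cor.~\ref{cor:iter}\\
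\bottomrule
\end{tabular}
\caption{Worst-case cost of computing the final state to accuracy $\eps$ at width $v$. The input gain $G$ and the input's Lipschitz constant $\lambda$ are defined in Section~\ref{sec:method}.}
\label{tab}
\end{table}

\section{Method}\label{sec:method}

\paragraph{Scaled Neural CDEs.}
Let $\hat x:[0,1]\to\RR^u$ be an interpolated time series.
We study the NF equation of~\cite{denots} with time scale $D\ge1$ and hidden state $h\in\RR^v$:
\begin{equation}\label{eq:nf}
\dot h(t)=a\,f\big(\hat x(t/D),h(t)\big)-b\,h(t),\qquad h(0)=h_0,\qquad 0\le t\le D .
\end{equation}
Vector norms are Euclidean and matrix norms are spectral.

\begin{assumption}\label{as:nf}
The map $f$ is $L_x$-Lipschitz in $x$ and $L_h$-Lipschitz in $h$, and $f(0,0)=0$.
Moreover $a,b,L_h\in(0,1)$ and $aL_h<b$.
\end{assumption}

These are the stability assumptions of~\cite{denots}.
They bound the effect of an input perturbation on the state through the \emph{gain} $aL_x/(b-aL_h)$.
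We write $G$ for a known upper bound on the gain.
The margin $b-aL_h$ may be arbitrarily small.

\begin{assumption}\label{as:input}
We have $|h_0|\le1$ and $|\hat x|\le1$, and $\hat x$ is $\lambda$-Lipschitz.
\end{assumption}

\paragraph{Counting evaluations.}
An algorithm knows everything except $f$.
It may evaluate $f$ exactly at any points it chooses, adaptively, and must return a vector within $\eps\in(0,1)$ of $h(D)$.
A randomized algorithm must succeed with probability at least $2/3$.
The notation $\tilde O$ hides powers of the logarithms of $D$, $v$, $1+G$, $1+\lambda$ and $1/\eps$.

\section{Time Scaling}\label{sec:time}

For a constant input, \eqref{eq:nf} can be written as $\dot z=-M(z)$, where for some $\mu>0$ and all $y,z$,
\begin{equation}\label{eq:coco}
\ip{M(y)-M(z)}{y-z}\ \ge\ \max\Big\{\mu|y-z|^2,\ \tfrac12|M(y)-M(z)|^2\Big\}.
\end{equation}
Such an $M$ has a unique zero $z^*$.
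The speed of a solution decays like $1/\sqrt t$, so its length up to time $D$ is $O(\sqrt D)$.
We want a method whose cost is proportional to this length.
Implicit Euler does not provide one: its classical error bound asks for a number of steps proportional to the \emph{square} of the length.

\subsection{Error Bounds}

Let $t_1,\dots,t_s$ and $\omega_1,\dots,\omega_s>0$ be the Gauss--Legendre nodes and weights on $[0,\eta]$.
This quadrature is exact for polynomials of degree at most $2s-1$.
A \emph{collocation step} from $y_0$ finds the polynomial $y$ of degree at most $s$ with
\[
y(0)=y_0,\qquad y'(t_i)=-M(y(t_i))\quad(1\le i\le s),
\]
and returns $\Psi(y_0)=y(\eta)$.

\begin{theorem}[Collocation without smoothness]\label{th:gauss}
Let $M$ satisfy~\eqref{eq:coco}, and let $\dot z=-M(z)$ with $|z(0)-z^*|\le R$ and $|\dot z(0)|\le V$. Then for all $N\ge1$,
\[
\big|\Psi^N(z(0))-z(N\eta)\big|\ \le\ 2s\eta V+\Big(8(1+\sqrt\eta)\,RVN\eta\,\frac{2^s}{s!}\Big)^{1/2}.
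\]
\end{theorem}

The bound involves neither $\mu$ nor the dimension, and its second term is negligible for logarithmic $s$.
High-order methods normally need a smooth solution, and here $z$ need not be twice differentiable.
The proof compares the numerical solution with a \emph{random time shift} of $z$.
Every shift is again a solution, and averaging over the shift supplies the missing smoothness.

\subsection{Number of Evaluations}

Each step is a strongly monotone equation in dimension $sv$, which the ellipsoid method can solve.

\begin{theorem}[Upper bound]\label{th:upper}
Under Assumptions~\ref{as:nf} and~\ref{as:input}, a deterministic algorithm computes $h(D)$ to accuracy $\eps$ with
\[
\tilde O\Big(v^2(1+G)\,(1+G\lambda/\eps)^2\,\frac{\sqrt D}{\eps}\Big)
\]
evaluations of $f$. It uses $\tilde O(\poly(v))$ further arithmetic operations per evaluation.
\end{theorem}

For deterministic algorithms, some dependence on the gain is unavoidable.
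Take $h\in\mathbb C$, $h_0=1$, $a=b=\frac12$, $\hat x(t)=t$ and $f(x,h)=(1-1/D)e^{i\phi(x)}\Pi h$, where $\Pi$ projects on the unit disc.
Then $h(D)=\exp\big(\frac D2\int_0^1((1-1/D)e^{i\phi}-1)\big)$.
An algorithm with at most $D/8$ evaluations cannot distinguish $\phi=0$ from the minimum of $2/D$ and the distance to its query points.
The latter has integral in $[1/D,2/D]$, so for large $D$ the two outputs differ by a constant.
The gain in this example is of order $D$.

\section{Negative Feedback}\label{sec:nf}

Our lower bounds use no input at all. They concern the equation
\begin{equation}\label{eq:auto}
\dot h=\tfrac12 f(h)-\tfrac12h,\qquad f(0)=0,\quad \operatorname{Lip}(f)<1,\quad |h_0|\le1,
\end{equation}
which satisfies our assumptions with $G=0$.

\subsection{Unknown Fields}

\begin{theorem}[Lower bound]\label{th:lower}
For every $\delta>0$ there is $C$ such that the following holds for all large $D$.
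There are a width $v\le(\log D)^C$, a point $h_0$ and a finite family of fields~\eqref{eq:auto} on which every randomized algorithm with accuracy $(\log D)^{-C}$ needs at least $D^{1/2-\delta}$ evaluations in the worst case.
\end{theorem}

In this regime Theorem~\ref{th:upper} gives $\sqrt D\,(\log D)^{O(1)}$ evaluations, so the exponent $1/2$ is exact.

Contraction prevents the usual simulation of a machine, because a weakened signal can never be amplified again.
Our fields instead evaluate a $q$-ary tree with about $\sqrt D$ leaves, each of which contributes a tiny signal.
The children of a node spell a Reed--Solomon codeword, and distinct codewords are nearly orthogonal.
A node can therefore merge its $q$ incoming signals into one that keeps almost all their energy.

Rotating coordinates act as a clock that schedules the nodes.
Each operation disturbs the clock in proportion to the energy it handles.
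All levels handle about the same total energy, so the total disturbance is small.
Finally, NF damps a rotation of small frequency $\omega$ at a rate of order $\omega^2$.
A clock that makes $T$ turns thus needs a time scale of about $T^2$, which explains the square root.

\subsection{Known Weights}

The randomized Strong Exponential Time Hypothesis (SETH)~\cite{ipz} states that for every $\delta>0$ there is $k$ such that $k$-SAT on $n$ variables has no bounded-error algorithm with running time $O(2^{(1-\delta)n})$.

\begin{theorem}[ReLU fields]\label{th:seth}
Consider~\eqref{eq:auto} with $f(h)=\ReLU(Wh)$ and $\|W\|<1$.
Let $W$, $h_0$, $D$ and $\eps$ be rational, with total bit length $S$.
Under randomized SETH, for no $\delta>0$ and $C$ can a randomized algorithm compute $h(D)$ to accuracy $\eps$ in time $O\big(D^{1/2-\delta}(S/\eps)^C\big)$.
\end{theorem}

\subsection{Iterated Maps}

A collocation step is itself a nonexpansive, that is, $1$-Lipschitz, map.
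Combining the upper and lower bounds shows that iteration of such maps admits almost no shortcut.

\begin{corollary}\label{cor:iter}
For every $\delta>0$ there is $C$ such that the following holds for infinitely many $N$.
Given evaluations of a nonexpansive self-map $\Psi$ of the unit ball in dimension at most $(\log N)^C$, a randomized algorithm needs $N^{1-\delta}$ of them in the worst case to compute $\Psi^N(h_0)$ to accuracy $(\log N)^{-C}$.
\end{corollary}

\section{Conclusions}

Under negative feedback, a time scale $D$ is worth $D^{1/2\pm o(1)}$ function evaluations in the worst case, when the width, gain, input slope and inverse accuracy may be $D^{o(1)}$.
Stability does not cancel the effect of time scaling, but it halves the exponent that a bounded-step solver reports.

\paragraph{Limitations and Future Work.}
We count all evaluations, not parallel rounds.
We do not claim that the dependence on $v$, $G$, $\lambda$ or $\eps$ is optimal, and we have run no experiments.
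The hard fields have margins of order $D^{-2}$, and trained models may be much easier.
Like the theory in~\cite{denots}, our results assume scalar $a$ and $b$.
Whether the lower bound holds for the gated $\tanh$ cell used there in practice remains open.

\appendix

\section{Related works}\label{ap:rel}

\paragraph{Stability.}
Kuleshov et al.~\cite{denots} prove stability and error bounds for~\eqref{eq:nf}, and support time scaling by Lipschitz estimates and experiments.
Stable recurrences can be truncated~\cite{mh} or parallelized~\cite{gonzalez}, with guarantees that deteriorate as the contraction margin shrinks.
Theorem~\ref{th:upper} needs no lower bound on the margin beyond what the gain implies, and none at all without input.

\paragraph{Time discretization.}
For monotone equations, implicit Euler has error $O(VT/\sqrt N)$ after $N$ steps on $[0,T]$~\cite{cl}.
This order is optimal for that method in general and improves for gradient flows~\cite{rulla}.
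For linear semigroups, stable schemes of high order approach first-order convergence on rough data~\cite{bt}.
Theorem~\ref{th:gauss} is a nonlinear counterpart.
The quadrature proof that Gauss steps are nonexpansive is classical, but the standard convergence theory assumes a smooth solution~\cite{hw}.
Our averaging over shifts is in the spirit of Kuznetsov's error estimates~\cite{kuz}.
The ellipsoid method for monotone problems appears in~\cite{luthi}.

\paragraph{Computation by ODEs.}
Differential equations without a contraction requirement characterize polynomial time and space~\cite{bgp,bb,bournez}, and~\cite{bgp} identifies time with trajectory length.
Closest to our construction is Kawamura's~\cite{kawamura}, which traverses a formula tree under weak feedback and produces an exponentially small output.
Our output is only polylogarithmically small in the horizon in Theorem~\ref{th:lower}, and the field is autonomous and contractive.
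Chain-type lower bounds for contractions, such as~\cite{jr}, use a new dimension for each evaluation and so do not apply at small width.
We know of no earlier lower bound polynomial in the horizon at polylogarithmic width and inverse-polylogarithmic accuracy.

\paragraph{Tools.}
Our trees are those of the sum-check protocol~\cite{lfkn}.
The query bound for polynomial summation follows~\cite{jkrs}.
Rotating a vector almost losslessly by many projections is the Zeno effect~\cite{av}.

\section{Theory}\label{ap:theory}

\subsection{Error Bounds}

Condition~\eqref{eq:coco} makes $M$ $2$-Lipschitz.
It also makes the distance between two solutions nonincreasing.
Comparing $z$ with its own shifts shows that $|\dot z|$ is nonincreasing.

\begin{lemma}\label{lem:step}
Under~\eqref{eq:coco}, the collocation polynomial exists and is unique, and $\Psi$ is nonexpansive and fixes $z^*$.
Let $Z\ge2$ bound $|y_0|$, $|z^*|$, $\eta$, $1/\eta$, $1/\mu$ and $1/\xi$.
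Then the values $y(t_i)$ and $y(\eta)$ can be computed to accuracy $\xi$ with $v^2\poly(s,\log Z)$ evaluations of $M$ and $\poly(v,s,\log Z)$ arithmetic operations.
\end{lemma}

\begin{proof}
For a vector polynomial $d$ of degree at most $s$, exactness of the quadrature gives
\begin{equation}\label{eq:quad}
|d(\eta)|^2-|d(0)|^2=2\sum_i\omega_i\ip{d(t_i)}{d'(t_i)}.
\end{equation}
For $Y=(Y_1,\dots,Y_s)$, let $y$ interpolate $y(0)=y_0$ and $y(t_i)=Y_i$.
Put $\mathcal G(Y)_i=y'(t_i)+M(Y_i)$.
By~\eqref{eq:quad} with $d(0)=0$, the operator $\mathcal G$ is $\mu$-strongly monotone for the inner product with weights $\omega_i$.
Being continuous, it has a unique zero $Y^*$.
Applying~\eqref{eq:quad} to the difference of two collocation polynomials shows that $\Psi$ is nonexpansive.
The constant polynomial shows that it fixes $z^*$.

The Gauss weights, and the gaps between consecutive nodes and endpoints, are $\Omega(\eta/s^2)$.
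So a single $K_0=s^{O(s)}Z^{O(1)}$ bounds the Lipschitz constant of $\mathcal G$, the norm $\|Y^*\|$, and the norms of the linear maps that recover $y(t_i)$ and $y(\eta)$.

Fix $r\in(0,1)$. Run the ellipsoid method from the ball of radius $K_0+1$, cutting at each center $Y$ by $\{Y':\ip{\mathcal G(Y)}{Y'-Y}\le0\}$.
If $\|Y-Y^*\|\ge r$ and $\|Y'-Y^*\|\le\mu r/K_0$, then
\[
\ip{\mathcal G(Y)}{Y'-Y}\le-\mu\|Y-Y^*\|^2+\mu r\|Y-Y^*\|\le0 .
\]
So the ball of radius $\mu r/K_0$ about $Y^*$ survives until a center comes within $r$ of $Y^*$.
Each cut shrinks the volume by a factor $e^{-\Omega(1/(sv))}$, so this happens within $O((sv)^2\log(2K_0/(\mu r)))$ cuts.
The center with the smallest $\|\mathcal G\|$ is then within $K_0r/\mu$ of $Y^*$.
Take $r=\min\{1/2,\ \mu\xi/K_0^2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gauss}]
Translate so that $z^*=0$. Then $|z|\le R$, and $z$ is $V$-Lipschitz on $[0,\infty)$.
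Let $y$ be the concatenation of the collocation polynomials started at $z(0)$.
Let $\sigma$ be the sum of $s$ independent uniform variables on $[0,\eta]$, and define
\[
E(t)=\EE\,|y(t)-z(t+\sigma)|^2=|y(t)|^2-2\ip{y(t)}{\bar z(t)}+u(t),
\]
where $\bar z(t)=\EE z(t+\sigma)$ and $u(t)=\EE|z(t+\sigma)|^2$.
At a collocation node, both $y$ and every shift of $z$ satisfy the differential equation. Hence
\begin{equation}\label{eq:node}
E'(t_i)=-2\,\EE\ip{y(t_i)-z(t_i+\sigma)}{M(y(t_i))-M(z(t_i+\sigma))}\le0 .
\end{equation}
It remains to show that the quadrature integrates $E'$ almost exactly.
Consider one step, with local time in $[0,\eta]$.

\emph{Size of $y$.}
By Lemma~\ref{lem:step}, $|y(0)|,|y(\eta)|\le R$.
By exactness, \eqref{eq:coco} and~\eqref{eq:quad},
\[
\int_0^\eta|y'|^2=\sum_i\omega_i|M(y(t_i))|^2\le2\sum_i\omega_i\ip{M(y(t_i))}{y(t_i)}=|y(0)|^2-|y(\eta)|^2\le R^2 .
\]
Therefore $|y|\le R(1+\sqrt\eta)$ on the step, and $\sum_i\omega_i|y'(t_i)|\le R\sqrt\eta$.

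\emph{Smoothness of the averages.}
The $s$-th derivative of $\bar z$ is $\eta^{-s}$ times an $s$-th finite difference of $z$.
It is thus $V(2/\eta)^s$-Lipschitz.
The same holds for $u$ with $2RV$ in place of $V$.
Let $r$ and $\varrho$ be the remainders of the degree-$s$ Taylor expansions of $\bar z$ and $u$ at the start of the step.
With $\zeta=2^s/s!$,
\[
|r|\le V\eta\zeta,\qquad|r'|\le V\zeta,\qquad|\varrho|\le2RV\eta\zeta,\qquad|\varrho'|\le2RV\zeta .
\]

\emph{One step.}
Put $Q=\varrho-2\ip yr$. Then $Q(0)=0$, and $E-Q$ is a polynomial of degree at most $2s$.
Exactness and~\eqref{eq:node} give
\[
E(\eta)-E(0)\le Q(\eta)-\sum_i\omega_iQ'(t_i)\le4RV\eta\zeta+4(1+\sqrt\eta)RV\eta\zeta\le8(1+\sqrt\eta)RV\eta\zeta .
\]
Sum this over the $N$ steps.
Since $0\le\sigma\le s\eta$, the initial value of $E$ is at most $(s\eta V)^2$, and $|y(N\eta)-z(N\eta)|\le E(N\eta)^{1/2}+s\eta V$.
The theorem follows.
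\end{proof}

\subsection{Number of Evaluations}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
If two inputs differ by at most $d$, the distance $e$ between their solutions obeys $\dot e\le-(b-aL_h)e+aL_xd$.
So $e\le e(0)+Gd$.
Comparison with the zero solution gives $|h|\le1+G$.

Freeze the input on $P=1+\lfloor4G\lambda/\eps\rfloor$ equal pieces.
This changes $h(D)$ by at most $\eps/4$.
Measure time in units of $1/b$, so that the equation is $\dot h=(a/b)f-h$ on an interval of length at most $D$.
Along the solution, $|(a/b)f|\le R:=1+2G$.
Multiplying $f$ by $1-\mu$, with $\mu=\eps/(4RD)$, therefore costs at most another $\eps/4$. It does not increase the gain.

On each piece the equation now reads $\dot z=-M(z)$, where $\mathrm{id}-M$ is $(1-\mu)$-Lipschitz.
This implies~\eqref{eq:coco}.
The zero of $M$ has norm at most $G$, so the solution starts each piece within $R$ of it.
From~\eqref{eq:coco} we get $\frac d{dt}|z-z^*|^2\le-|\dot z|^2$.
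As the speed is nonincreasing, at time $t$ into a piece it satisfies
\[
|\dot z(t)|\le\min\{2R,\ R/\sqrt t\}.
\]

Halve each piece repeatedly towards its start, until the first window has length at most $1$.
The other windows have the form $[t,2t]$.
There are at most $J=P(2+\log_2D)$ windows in all. Put $\eps'=\eps/(8J)$.

A window shorter than $\eps'/(2R)$ can be skipped with error at most $\eps'$.
On any other window, of length $\ell$ and speed bound $V$, take $\lceil sV\ell/\eps'\rceil$ equal collocation steps.
Since $V\ell\le2R\sqrt D$, this is at most $1+2sR\sqrt D/\eps'$ steps.
For $s=O(\log(2RD/\eps'))$, Theorem~\ref{th:gauss} bounds the error by $3\eps'$ when the window starts from the exact state.
Solve the steps by Lemma~\ref{lem:step}, with errors totalling $\eps'$ per window.

The steps are nonexpansive, so all these errors add, to at most $4J\eps'=\eps/2$.
There are $\tilde O(P^2R\sqrt D/\eps)$ steps, and each takes $\tilde O(v^2)$ evaluations.
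\end{proof}

\subsection{Coded Trees}

Fix a prime $q\ge8$, an integer $1\le\Delta\le q/8$ and a height $L\ge1$.
Identify $\FF=\FF_q$ with $\{0,\dots,q-1\}$.
A \emph{node of level $k$} is a string of digits $\nu=(\nu_L,\dots,\nu_{k+1})\in\FF^{L-k}$.
Its children are the strings $\nu y$ with $y\in\FF$.
Leaves have level $0$, and the root has level $L$.

A \emph{coded tree} gives each node a value $\val(\nu)\in\FF$, subject to two conditions at every level $k\ge1$:
\begin{itemize}
\item the map $y\mapsto\val(\nu y)$ is a polynomial $p_\nu$ of degree at most $\Delta$;
\item $\val(\nu)=\varphi_k(p_\nu;\nu)$, for a known function $\varphi_k$ that reads at most $d$ fixed digits of $\nu$.
\end{itemize}
Put
\[
\chi=\Big(1-\frac{2\Delta}q\Big)\cos^q\frac\pi{2q}\ \ge\ \Big(1-\frac{2\Delta}q\Big)\Big(1-\frac2q\Big)\ \ge\ \frac12 .
\]
We call a quantity \emph{moderate} if it is at most $(qL/\chi^L)^{C_0}$ for an absolute constant $C_0$.

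\paragraph{Memory.}
The memory $Y$ consists of tables $Y_0,\dots,Y_L\in\RR^{\FF\times\FF}$, initially zero.
A node of level $k$ uses the row of $Y_k$ indexed by its last digit, and the root uses row $0$.
It should leave $w_ke_{\val(\nu)}$ in this row, where $e_y$ is a standard basis vector and
\[
w_k=\chi\sqrt q\,w_{k-1},\qquad w_L=w .
\]
The amplitude $w>0$ is chosen later.
For a polynomial $p$ of degree at most $\Delta$, let $E_p$ be the table with entries $q^{-1/2}$ at the positions $(y,p(y))$ and zeros elsewhere.
Then $|E_p|=1$, and $0\le\ip{E_p}{E_{p'}}\le\Delta/q$ for $p\ne p'$.

\paragraph{Program.}
Visit the nodes depth first, children before parents.
A node $\nu$ of level $k$ with row $z$ performs $3q$ instructions.
Each is a projection on a halfspace $\{\ip nY\le\beta\}$ with $|n|=1$.
\begin{itemize}
\item The first $2q$ instructions \emph{clear} the row. For each $y$, they project on $Y_k[z,y]\le0$ and then on $Y_k[z,y]\ge0$.
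\item A leaf then projects $q$ times on $Y_0[z,\val(\nu)]\ge w_0$.
\item Any other node performs $q$ \emph{transfers}. With $\theta_i=i\pi/(2q)$, define the halfspaces
\begin{equation}\label{eq:transfer}
\Big(\ip{E_p}{Y_{k-1}}-\frac{2\Delta w_{k-1}}{\sqrt q}\Big)\sin\theta_i-Y_k[z,\varphi_k(p;\nu)]\cos\theta_i\le0 .
\end{equation}
Transfer $i$ projects on the one with $p=p_\nu$. Those with $p\ne p_\nu$ are its \emph{decoys}.
\end{itemize}
Set
\[
\vartheta=\frac{\chi^L}{12(L+1)q^3},\qquad\kappa_k=40\sqrt q\,w_k .
\]
In a \emph{noisy run}, each projection of level $k$ is followed by an arbitrary displacement along its normal, of length at most $\vartheta w_k$.

\begin{lemma}\label{lem:run}
In every noisy run:
\begin{enumerate}
\item[(i)] the root's row ends within $w/(4q^2)$ of $we_{\val(\mathrm{root})}$;
\item[(ii)] between instructions, every halfspace of every level $k$, decoys included, has $|\ip nY-\beta|\le\kappa_k/4$;
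\item[(iii)] just before and just after a transfer of level $k$, its decoys have $\ip nY-\beta\le-\vartheta w_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
First consider \emph{ideal} transfers: they have no noise and start from $Y_{k-1}=\sqrt q\,w_{k-1}E_{p_\nu}$ and a zero row.
For $p=p_\nu$, the bracket in~\eqref{eq:transfer} and the entry $Y_k[z,\val(\nu)]$ are Cartesian coordinates on a plane.
The state starts on the first axis, at radius $(1-2\Delta/q)\sqrt q\,w_{k-1}$.
Each projection turns it by $\pi/(2q)$ and multiplies its radius by $\cos(\pi/2q)$.
So the row ends as $w_ke_{\val(\nu)}$.

Throughout, the row is nonnegative and $Y_{k-1}=\alpha E_{p_\nu}$ with $0\le\alpha\le\sqrt q\,w_{k-1}$.
The bracket of a decoy is therefore at most $-\Delta w_{k-1}/\sqrt q\le-w_k/q$.
As $\sin\theta_i\ge1/q$, the left side of~\eqref{eq:transfer} is at most $-w_k/q^2$ for every decoy.

Now consider a noisy run.
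We bound by $\eps_kw_k$ the distance of the pair (table $Y_{k-1}$, current row of $Y_k$) from its ideal value, throughout the transfers of level $k$.
Clearing leaves a row of norm at most $2q\vartheta w_k$, whatever it held before.
For the final row of a leaf this gives $\eps_0=3q\vartheta$.

A child's row is not touched again before its parent's transfers.
The table $Y_{k-1}$ thus starts with error at most $\sqrt q\,\eps_{k-1}w_{k-1}=\eps_{k-1}w_k/\chi$.
Projections are nonexpansive, so we may take $\eps_k=\eps_{k-1}/\chi+3q\vartheta$. Hence
\[
\eps_k\le3q\vartheta(L+1)\chi^{-L}=\frac1{4q^2}.
\]
This proves (i). It also proves (iii), since $3/(4q^2)\ge\vartheta$.

These estimates show that an entry of $Y_k$ is at most $2\sqrt q\,w_k$ in absolute value after any transfer or leaf write that changes it.
Clearing adds at most $\vartheta w_k$ before resetting the entry.
So all entries of $Y_k$ are always at most $3\sqrt q\,w_k$.
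Using $\sqrt q\,w_{k-1}\le2w_k$, a halfspace of level $k$ has $|\ip nY|\le9\sqrt q\,w_k$ and $|\beta|\le w_k$.
This proves (ii).
\end{proof}

\subsection{Clocks}

\paragraph{Schedule.}
Let $B=4q+2$ and $T=B^{L+1}$.
Write $t\in[0,1)$ in base $B$ as $0.d_Ld_{L-1}\dots d_0\dots$.
Instruction $j\in\{1,\dots,3q\}$ of a node $\nu$ of level $k$ receives the \emph{slot}
\[
\{t:\ d_l=1+\nu_l\text{ for }l>k,\quad d_k=q+j\}.
\]
The slots are disjoint intervals of length at least $1/T$, and they occur in program order.
All prescribed digits lie in $[1,B-2]$.

\paragraph{Rules.}
A \emph{rule} specifies a level $k$, an instruction number $j$, a row, and values for the digits read by $\varphi_k$.
For $j>2q$ it also specifies a polynomial $p$ if $k\ge1$, or a value $y$ if $k=0$.
Rule $i$ thus determines a halfspace $\ip{n_i}Y\le\beta_i$. We write $\kappa_{(i)}$ for the $\kappa_k$ of its level.

A rule is \emph{on} in the slot of $(\nu,j)$ if its level, number, row and digits agree with that slot and, when it has a value $y$, also $\val(\nu)=y$.
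The rules that are on in a slot are exactly the scheduled halfspace and its decoys.
There are $m\le3(L+1)q^{d+\Delta+3}$ rules.
If all leaves have value $1$, we keep only $y=1$.

\begin{lemma}\label{lem:clock}
Let $\rho=\vartheta/(120\sqrt q)$.
There is a skew matrix $\Omega$ of moderate dimension with $\|\Omega\|/T$ moderate, and an orbit $c^*(t)=e^{t\Omega}c_0$ of moderate norm.
There are smooth concave functions $\psi_i$, independent of $w$, with $\psi_i(0)\ge0$, such that $g_i(t)=\psi_i(c^*(t))-\beta_i/\kappa_{(i)}$ satisfies:
\begin{itemize}
\item $g_i\ge-\rho$ always;
\item $g_i\ge1-\rho$ outside the slots where rule $i$ is on;
\item $g_i\le\rho$ on the middle half of each slot where it is on.
\end{itemize}
On balls of moderate radius, the $\psi_i$ and their first two derivatives are moderate.
If all leaves have value $1$, the $\psi_i$ are linear.
In general, their values and gradients at a point $c$ depend on at most one leaf value, and $c$ determines which leaf.
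\end{lemma}

\begin{proof}
For $A\subseteq\{1,\dots,B-2\}$, let $g_A$ be the $1$-periodic piecewise linear function that equals $0$ on the intervals $[j/B+1/B^2,\,(j+1)/B-1/B^2]$ with $j\in A$, equals $1$ outside the cells $(j/B,(j+1)/B)$ with $j\in A$, and is linear in between.
It is $B^2$-Lipschitz.

For a rule of level $k$, put $A_k=\{q+j\}$.
For $l>k$, let $A_l\subseteq\{1,\dots,q\}$ be the set of digits $d_l$ that the rule allows. Define
\[
G_i(t)=\sum_{l\ge k}g_{A_l}(B^{L-l}t)\ \ge0 .
\]
If some digit is not allowed, then $G_i\ge1$.
Suppose all are allowed.
Each term with $l>k$ then vanishes, because $d_{l-1}\in[1,B-2]$.
The term $l=k$ vanishes on the middle half of the slot.

The Fej\'er means of $g_A$ of degree $J$ have error $O(B^2\log J/J)$ and bounded coefficients.
Choose a moderate $J$ for which this error is at most $\rho/(L+1)$.
Let $c^*(t)$ consist of the constant $1$ and the cosine and sine of $2\pi jB^{L-l}t$, for $1\le j\le J$ and $0\le l\le L$.
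Note that $\beta_i/\kappa_{(i)}\in[-1,1]$ does not depend on $w$.
So there are vectors $\gamma_i$ of moderate norm with
\[
\big|\ip{\gamma_i}{c^*(t)}-\beta_i/\kappa_{(i)}-G_i(t)\big|\le\rho .
\]
Take $\psi_i(c)=\ip{\gamma_i}c$, except for rules with a value $y$ when the leaves are arbitrary.

For a leaf $\nu$, let $C_\nu$ be the image under $c^*$ of its slots.
Distinct leaves differ in some digit $d_l$ with $l\ge1$.
Their phases $B^{L-l}t$ then differ by at least $2/B^2$ modulo $1$, so the sets $C_\nu$ are at least $8/B^2$ apart.
Mollify the indicator of the $2/B^2$-neighborhood of $C_\nu$ at radius $1/B^2$.
This gives a smooth function $b_\nu$ with values in $[0,1]$ that equals $1$ on $C_\nu$ and has moderate first and second derivatives.
The supports are at least $2/B^2$ apart.
For a rule with value $y$, take
\[
\psi_i(c)=\ip{\gamma_i}c+\sum_{\nu:\,\val(\nu)\ne y}b_\nu(c)-\Theta\big(|c|^2-|c_0|^2\big),
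\]
where the moderate constant $\Theta$ bounds the Hessians of all $b_\nu$.
This function is concave, and its last term vanishes on the orbit.
The sum is nonnegative, and in a slot of a leaf $\nu$ it equals the indicator of $\val(\nu)\ne y$.
All the claims follow.
\end{proof}

\subsection{Negative Feedback Model}

Write $X=(c,Y)$ and extend $\Omega$ by zero on the memory.
For an exponent $r\ge2$, define
\[
\ell_i(X)=\ip{n_i}Y-\kappa_{(i)}\psi_i(c),\qquad
\Phi(X)=\frac\Lambda2\Big(\sum_i\max\{\ell_i(X),0\}^r\Big)^{2/r},\qquad\Lambda=\frac{2T}\rho .
\]
The function $\Phi$ is convex, and $\nabla\Phi(0)=0$.
If only $\ell_i$ is positive, then $\nabla\Phi=\Lambda\ell_i\nabla\ell_i$.

The gradient of $\frac12\|\cdot\|_r^2$ is $(r-1)$-Lipschitz from $\ell_r$ to its dual~\cite[Chapter 5]{beck}.
Also $\|\cdot\|_r\le m^{1/r}\|\cdot\|_\infty$ on $\RR^m$.
By the chain rule, for $w\le1$ and on a ball of moderate radius, $\nabla\Phi$ has Lipschitz constant at most
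\begin{equation}\label{eq:K}
K=T\cdot rm^{2/r}\cdot(\text{a moderate quantity}).
\end{equation}
We take $K\ge\max\{1,\|\Omega\|\}$.

\begin{lemma}\label{lem:exec}
There is $w\le1$, with $1/w$ moderate, such that the solution of
\begin{equation}\label{eq:sys}
\dot X=F(X):=\Omega X-\nabla\Phi(X),\qquad X(0)=(c_0,0),
\end{equation}
has moderate norm on $[0,1]$, and at time $1$ the root's row is within $w/(4q^2)$ of $we_{\val(\mathrm{root})}$.
\end{lemma}

\begin{proof}
Let $\Gamma\ge1$ be a moderate bound on all $|\nabla\psi_i|$ on the ball of radius $|c_0|+1$.
Consider an auxiliary system in which only the scheduled rule $i$ acts during a slot:
\[
\dot Y=-\Lambda(\ell_i)_+n_i,\qquad\dot c=\Omega c+\Lambda\kappa_{(i)}(\ell_i)_+\nabla\psi_i(c).
\]
Outside the slots, $Y$ is constant and $\dot c=\Omega c$.
We analyze this system for as long as $|c-c^*|\le\rho/\Gamma$.

\emph{Each slot is a noisy projection.}
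Put $u=(\ip{n_i}Y-\beta_i)/\kappa_{(i)}$.
Then $\dot u=-\Lambda(u-\tilde g)_+$, where $|\tilde g-g_i|\le\rho$.
So $u$ is nonincreasing and stays at least $\min\{u_0,-2\rho\}$, where $u_0$ is its initial value.

By induction and Lemma~\ref{lem:run}(ii), $|u_0|\le1/4$.
On the middle half of the slot, which lasts at least $1/(2T)$, we have $\tilde g\le2\rho$.
The final value of $u$ is thus at most $2\rho+e^{-1/\rho}\le3\rho$.
Hence it is within $3\rho$ of $\min\{u_0,0\}$.
Since $3\rho\kappa_k=\vartheta w_k$, the memory performs a noisy run.

During a slot, $Y$ lies on a segment between the initial state and an admissible final state of the instruction.
The inequalities of Lemma~\ref{lem:run}(ii) and (iii) therefore hold during the slot as well.

\emph{The clock stays accurate.}
In a slot of level $k$, the memory moves by at most $\kappa_k$.
As $\Omega$ is skew, $|c-c^*|$ grows by at most $\Gamma\kappa_k^2$.
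Now $q^{L-k}w_k^2\le\chi^{-2L}w^2$, so the total growth is at most
\[
\Gamma\sum_{k=0}^L3q\cdot q^{L-k}\kappa_k^2\ \le\ 4800\,\Gamma(L+1)q^2\chi^{-2L}w^2 .
\]
Choose $w$, with $1/w$ moderate, to make this less than $\rho/\Gamma$.
The analysis then applies on all of $[0,1]$.

\emph{No other rule acts.}
A rule that is not on has $\ell_i/\kappa_{(i)}\le1/4-(1-2\rho)<0$.
A decoy has $\ell_i/\kappa_{(i)}\le-3\rho+2\rho<0$.
So the auxiliary solution solves~\eqref{eq:sys}, and by uniqueness it is the solution.
Lemma~\ref{lem:run} gives the conclusions.
\end{proof}

Let $R_0\ge1$ be a moderate bound on $|X(t)|$, and take $K$ as in~\eqref{eq:K} for the ball of radius $R_0$.
Put
\[
\tau=2/D,\qquad O_\tau=(1-\tau^2)e^{\tau\Omega}.
\]

\begin{lemma}\label{lem:embed}
Let $f$ be nonexpansive, with $f(X)=X+\tau F(X)+O(\tau^2K^2R_0)$ along the solution of~\eqref{eq:sys}.
Let $\dot h=\frac12(f(h)-h)$ and $h(0)=X(0)$.
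If $D\ge D_*:=\lceil C_1K^2R_0/w\rceil$ for a large absolute constant $C_1$, then any vector within $w/4$ of $h(D)$ determines $\val(\mathrm{root})$.
\end{lemma}

\begin{proof}
The curve $t\mapsto h(Dt)$ solves $\dot y=(f(y)-y)/\tau$, an equation that does not increase distances.
The curve $X$ solves it with a residual $O(\tau K^2R_0)$.
So $|h(D)-X(1)|\le w/8$.
By Lemma~\ref{lem:exec}, the total error in the root's row is below $w/2$.
Its largest entry is therefore at position $\val(\mathrm{root})$.
\end{proof}

\subsection{Unknown Fields}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Fix an integer $A\ge2$ with $1/A<\delta$.
For large $L$, choose a prime $q\in[L^A,2L^A]$, and put $H=\lfloor q/(16L)\rfloor$ and $\Delta=2(H-1)$.
Then $\chi^L\ge1/2$, so moderate quantities are polynomial in $L$.

\emph{The tree.}
Let $Q$ be a uniformly random polynomial over $\FF$ in $L$ variables, of degree at most $\Delta$ in each.
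Let $I=\{0,\dots,H-1\}$.
For $\nu$ of level $k$, put $\val(\nu)=\sum_{y\in I^k}Q(\nu,y)$.
This is a coded tree with $\varphi_k(p)=\sum_{y\in I}p(y)$ and $d=0$. Its leaves hold the values of $Q$.

Suppose that $\sum_{y\in I^L}Q(y)=\sum_{j=1}^n\alpha_jQ(\nu^j)$ for all such $Q$.
Apply this to all products of two Lagrange basis polynomials of the grid $I^L$.
It expresses the identity matrix of order $H^L$ as a sum of $n$ matrices of rank at most one, so $n\ge H^L$.

Now condition on the transcript of a deterministic algorithm that reads fewer than $H^L$ leaves.
Then $Q$ is uniform on an affine space on which the root value is a nonconstant affine function.
So the root value is uniform, and the algorithm finds it with probability at most $1/q$.
By averaging, the same holds for randomized algorithms.

\emph{The field.}
Take $r=\max\{2,\log m\}$, so that $rm^{2/r}$ is moderate.
Let $\Pi$ project on the ball of radius $R_0$. For $D\ge D_*$, put
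\[
f(X)=O_\tau\big(\Pi X-\tau\nabla\Phi(\Pi X)\big).
\]
On this ball the Hessian of $\Phi$ has its eigenvalues in $[0,K]$ almost everywhere, and $\tau K\le1$.
So $f$ is $(1-\tau^2)$-Lipschitz. Also $f(0)=0$, and $f$ satisfies the hypothesis of Lemma~\ref{lem:embed}.
Rescale space by $1/R_0$, so that $|h_0|\le1$.

An approximation of $h(D)$ to accuracy $w/(4R_0)$ reveals the root value.
By Lemma~\ref{lem:clock}, an evaluation of $f$ can be simulated by reading one leaf.
So at least $H^L$ evaluations are needed.

\emph{The exponent.}
We have $D_*=T^2\poly(L)$, whence
\[
\log D_*=(2A+o(1))L\log L,\qquad\log H^L=(A-1+o(1))L\log L .
\]
Given a large $D$, take the largest $L$ with $D_*\le D$.
Then $H^L=D^{1/2-1/(2A)+o(1)}$.
The width and the inverse accuracy are polynomial in $L$, and $L\le\log D$.
\end{proof}

\subsection{Known Weights}

\begin{lemma}\label{lem:relu}
Given a coded tree whose leaves all have value $1$, one can construct a rational instance of Theorem~\ref{th:seth} whose solution determines the root value.
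In it, $D/T^2$, $S$ and $1/\eps$ are at most a fixed power of $m$ times a moderate quantity.
Given tables for the $\varphi_k$, the construction time obeys a bound of the same form.
\end{lemma}

\begin{proof}
Take $r=2$. The $\ell_i$ are linear, so $\nabla\Phi(X)=A^\top\ReLU(AX)$, where $A$ has rows $\sqrt\Lambda\,\nabla\ell_i$.
We may take $K\ge\|A\|^2$.

Append one constant coordinate of moderate size $(1+R_0)\sqrt{v'}$, where $v'$ is the new dimension.
Change basis orthogonally so that its axis points along $(1,\dots,1)$.
All coordinates of $X(t)$ are then at least $1$.
Enlarge $R_0$ accordingly and take $D=D_*$. Define
\[
\Sigma=(I-\tau A^\top A)^{1/2},\qquad U=\begin{pmatrix}-\sqrt\tau A\\ \Sigma\end{pmatrix},\qquad W=UO_\tau U^\top .
\]
Then $U^\top U=I$ and $\|W\|=1-\tau^2$.
Whenever $\Sigma X'\ge0$ entrywise,
\[
U^\top\ReLU(UX')=\Sigma^2X'-\tau A^\top\ReLU(-AX')=X'-\tau A^\top\ReLU(AX').
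\]
This applies to $X'=O_\tau X(t)$, because $|\Sigma X'-X(t)|=O(\tau KR_0)<1$.
So the nonexpansive map $\tilde f(X)=U^\top\ReLU(UO_\tau X)$ satisfies the hypothesis of Lemma~\ref{lem:embed}.

If $h$ solves~\eqref{eq:auto} with the field $\ReLU(Wh)$, then $U^\top h$ solves it with the field $\tilde f$.
Both fields are positively homogeneous.
Thus $h_0=UX(0)/(2R_0)$ and any $\eps\le w/(16R_0)$ allow us to read off the root value, with a factor two to spare.

Finally, round $W$ and $h_0$ with errors of norm at most $\tau^3$.
This keeps $\|W\|<1$ and $|h_0|\le1$, and changes $h(D)$ by $O(\tau^2)$, which is within the spare factor.
The entries come from explicit Fourier coefficients, square roots and rapidly convergent matrix series.
They can be computed to this precision in time polynomial in the dimension, $m$ and $\log D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:seth}]
Suppose such an algorithm exists, with $\delta\le1/4$ without loss of generality.
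Fix a clause width $k_0$ and consider a $k_0$-CNF on $n$ variables.

The sparsification lemma~\cite{ipz} writes it, in time $2^{\delta n/4}\poly(n)$, as a disjunction of at most $2^{\delta n/4}$ $k_0$-CNFs with $O(n)$ clauses each.
In each of these, branch on the $\lfloor\delta n/4\rfloor$ most frequent variables.
This leaves at most $2^{\delta n/2}$ formulas in which every variable occurs at most $c=c(k_0,\delta)$ times.
Consider one of them.

\emph{The tree.}
Split the variables into $L=\lceil n/g\rceil$ blocks of a large constant size $g$, padding if necessary.
Put $H=2^g$ and $\Delta=cgH$, and choose a prime $q\in[8\Delta,16\Delta]$.
Identify the assignments to a block with $I=\{0,\dots,H-1\}$.
Extend the indicator of each clause to a polynomial over $\FF$ in the blocks it touches, of degree below $H$ in each.

Let $C_k$ be the product of the clauses whose lowest block is $k$.
Choose independent uniformly random functions $\pi_k:I\to\FF$.
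Give every leaf the value $1$, and for $\nu$ of level $k\ge1$ put
\[
\val(\nu)=\sum_{y\in I}\pi_k(y)\,C_k(\nu,y)\,\val(\nu y).
\]
At most $cg$ clauses touch any block.
So this is a coded tree of degree at most $\Delta$, with $d\le cgk_0$.

Its root value is $\sum\prod_k\pi_k(y_k)$, summed over the satisfying assignments $(y_1,\dots,y_L)$.
This is zero if the formula is unsatisfiable.
Otherwise it is a nonzero form, linear in each $\pi_k$, and so it is nonzero with probability at least $(1-1/q)^L\ge2^{-L}$.
Hence $2^L\poly(n)$ root computations decide satisfiability with error $2^{-2n}$. This count includes repetitions with majority vote.

\emph{Running time.}
For fixed $g$ we have $m=O(n)$.
Moderate quantities are $2^{O(n/g)}\poly(n)$, with an absolute constant in the exponent.
Also $T=O(2^{(1+O(\log(cg)/g))n})$.
By Lemma~\ref{lem:relu}, the total time is
\[
2^{\delta n/2}\cdot2^{(1-2\delta+O((C+1)\log(cg)/g))n}\poly(n).
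\]
For large $g$ this is $O(2^{(1-\delta)n})$.
Since $k_0$ was arbitrary, randomized SETH fails.
\end{proof}

\subsection{Iterated Maps}

\begin{proof}[Proof of Corollary~\ref{cor:iter}]
Use the rescaled fields from the proof of Theorem~\ref{th:lower}, with $D=D_*$.
The map $M=(\mathrm{id}-f)/2$ satisfies~\eqref{eq:coco} with $\mu=\tau^2/2$ and $z^*=0$.
The initial speed is $V=O(\tau K)$, so $VD=O(K)=T\poly(L)$.

By Theorem~\ref{th:gauss}, there are $s=O(\log D)$ and $N=T\poly(L)$, with $N\ge T$, such that the step map $\Psi$ with $\eta=D/N$ satisfies $|\Psi^N(h_0)-h(D)|\le w/(8R_0)$.
By Lemma~\ref{lem:step}, $\Psi$ is a nonexpansive self-map of the unit ball.
Approximating $\Psi^N(h_0)$ to accuracy $w/(8R_0)$ reveals the root value.

It remains to simulate an exact evaluation of $\Psi$ by reading few leaves.
Lemma~\ref{lem:step} locates the $s$ values $y(t_i)$ to accuracy $1/(2B^2R_0)$ with $\poly(L)$ evaluations of $f$.
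Before rescaling, the supports of the $b_\nu$ are $2/B^2$ apart.
So each approximate value leaves at most one leaf that can affect $f$ at the true value. Read these leaves.

Let $f'$ be the field built from the values just read and from arbitrary values at the other leaves.
It is also a contraction, since the $\psi_i$ are concave for any leaf values.
The true collocation polynomial satisfies the collocation equations of $f'$, whose solution is unique.
It is therefore determined exactly.

Hence $H^L/\poly(L)=N^{1-1/A-o(1)}$ evaluations of $\Psi$ are needed, and $1/A<\delta$.
\end{proof}

\end{document}
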